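# Fault Discernibility in Linear Time-Invariant Systems: A Deflation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sheikhi, Gleizer, Mohajerin Esfahani and Keviczky that expresses the dimension of the intersection of two fault dictionaries through system zeros. The hypotheses are theirs: the two fault channels form a left-invertible system, the state is observable from each output, and the horizon is at least the system order. One induction on a matrix pencil counts finite and infinite zeros together and replaces the two external counting theorems of the original proof. Zeros of nonminimal subsystems are taken to be those of the system matrix. Three of the four cases are obtained as printed. The actuator–sensor case needs an extra term when the actuator has zeros of its own. We prove the corrected formula and give a first-order counterexample to the printed one.

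## I. INTRODUCTION

A diagnosis filter cannot tell two faults apart when they produce the same residual. In the nullspace-based scheme of Sheikhi et al. [1], the residuals of each actuator or sensor fill the range of a matrix called its *dictionary*. The ambiguity between two channels is thus the intersection of two ranges. The main theorem of [1] gives its dimension in terms of finite and infinite zeros.

The proof in [1] combines three rank lemmas and a case analysis with the identity

$$\dim\mathcal N\big([\,\mathcal O_L\ \ \mathcal T_L\,]\big)=\text{number of finite and infinite zeros},\tag{1}$$

where $\mathcal O_L$ and $\mathcal T_L$ are the observability and Toeplitz matrices of a left-invertible system over a sufficiently long horizon. This identity carries the difficulty. It is imported from two theorems of Sanjeevini and Bernstein [2, Theorems III.4 and IV.8], one for each kind of zero.

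Another route to (1) is the Kronecker canonical form [3], whose relation to block Toeplitz matrices is studied in [4]. For regular polynomial matrices, Antoniou, Vardulakis and Karampetakis [5] describe finite-horizon trajectories through the finite and infinite spectral structure. We therefore claim no novelty for the counting statements. Our main tool, splitting off one eigenvector of a pencil, is also classical. It underlies the generalized Schur form [6], and deflation is the basis of the algorithms in [7], [8].

**Contributions.** We prove the theorem of [1] under its own hypotheses, with (1) proved rather than cited. Each deflation step removes one zero of the pencil and one dimension of trajectories, whether the zero is finite or infinite. Beyond the definition of zeros, the argument uses only dimension counting, the Cauchy–Binet formula and the existence of eigenvectors. The case analysis reduces to one observation: a sensor fault deletes its own output. This observation also corrects the actuator–sensor formula, which as printed holds exactly when the system from the actuator to all outputs has no zeros.

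**Notation.** We write $\mathcal N(\cdot)$ for the nullspace, $\mathcal R(\cdot)$ for the range and $e_j$ for the $j$th unit vector. The degree of a rational function is that of its numerator minus that of its denominator. A square rational matrix is *biproper* if it is proper and has a proper inverse. For a rational matrix $M$ of full column rank, $\mu(M)$ is the largest degree of a maximal minor. If $M$ is polynomial, $g(M)$ is the monic greatest common divisor of its maximal minors.

## II. FAULT DICTIONARIES AND ZEROS

### A. System

Consider the real system

$$x_{k+1}=Ax_k+B_uu_k+B_ff_k,\qquad y_k=Cx_k+D_uu_k+D_ff_k,$$

with $n$ states and $n_y$ outputs. Noise does not enter the theorem and is omitted. Each fault channel $c$ contributes columns $B_c$ and $D_c$ to $B_f$ and $D_f$. For actuator $\mathrm a_i$ and sensor $\mathrm s_j$, these are

$$(B_{\mathrm a_i},D_{\mathrm a_i})=(B_ue_i,D_ue_i),\qquad (B_{\mathrm s_j},D_{\mathrm s_j})=(0,e_j).$$

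A system is *left invertible* if its transfer matrix has full column rank over the rational functions. Equivalently, it has a proper left inverse up to a delay. Fix two different channels $c,c'$. The hypotheses of [1], with the fault subsystem taken to contain the two channels being compared, give the following.

**Assumption II.1.** The system $(A,[B_c\ B_{c'}],C,[D_c\ D_{c'}])$ is left invertible. In particular, $n_y\ge2$.

**Assumption II.2.** For each nonempty set $\mathcal I$ of outputs, the corresponding rows $C_{\mathcal I}$ of $C$ form an observable pair $(A,C_{\mathcal I})$.

### B. Fault dictionaries

For any system $(A,B,C,D)$ and horizon $L$, let

$$\mathcal O_L=\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{L-1}\end{bmatrix},\qquad
\mathcal T_L=\begin{bmatrix}D&&&\\ CB&D&&\\ \vdots&\ddots&\ddots&\\ CA^{L-2}B&\cdots&CB&D\end{bmatrix}.$$

Thus $[\mathcal O_L\ \mathcal T_L]$ maps the initial state and the first $L$ inputs to the first $L$ outputs.

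As in the discernibility analysis of [1], the signature $\mathcal T^c_L$ is the Toeplitz matrix of $(A,B_c,C,D_c)$. Given a parity matrix $\mathcal K^y_L$ with $\mathcal N(\mathcal K^y_L)=\mathcal R(\mathcal O_L)$, define

$$\mathcal D^c_L=\mathcal K^y_L\mathcal T^c_L,\qquad d^{c,c'}_\cap=\dim\big(\mathcal R(\mathcal D^c_L)\cap\mathcal R(\mathcal D^{c'}_L)\big).$$

### C. Zeros

Let $(A,B,C,D)$ be any left-invertible system with $n$ states, $m$ inputs and transfer matrix $G(z)=C(zI-A)^{-1}B+D$. Its system matrix is

$$P(z)=z\begin{bmatrix}I_n&0\\0&0\end{bmatrix}-\begin{bmatrix}A&B\\C&D\end{bmatrix}.\tag{2}$$

We use the standard definitions [9], [10].

**Definition II.1 (Zeros).** The *finite zeros* are the roots of $g(P)$, with multiplicity. The number of *infinite zeros* is $k_1+\dots+k_m$, where

$$G=U_1\begin{bmatrix}\operatorname{diag}(z^{-k_1},\dots,z^{-k_m})\\0\end{bmatrix}U_2$$

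with $U_1,U_2$ biproper. The total number of zeros is denoted by $\zeta$.

For a minimal realization, these are the transmission zeros of $G$. The subsystem driven by one actuator need not be controllable, and its zeros must then be read from $P$, as above. Scenario 2 in Section IV shows that the theorem fails otherwise.

We first restate the definition in terms of $P$ alone.

**Lemma II.1.** The matrix $P$ has full column rank, and $\zeta=\deg g(P)+n-\mu(P)$.

*Proof.* By Cauchy–Binet, a proper left factor cannot increase $\mu$, so a biproper one preserves it. A nonsingular right factor adds the degree of its determinant to $\mu$. Hence $k_1+\dots+k_m=-\mu(G)$. In the factorization

$$P=\begin{bmatrix}I&0\\-C(zI-A)^{-1}&-I\end{bmatrix}\begin{bmatrix}I&0\\0&G\end{bmatrix}\begin{bmatrix}zI-A&-B\\0&I\end{bmatrix},$$

the first factor is biproper, the second has the same nonzero maximal minors as $G$, and the third has a determinant of degree $n$. So $P$ has full column rank and $\mu(P)=\mu(G)+n$. $\square$

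## III. FAULT DISCERNIBILITY

### A. Counting trajectories

**Lemma III.1.** Let $E,F\in\mathbb C^{r\times q}$, suppose that $P(z)=zE-F$ has rank $q$ over $\mathbb C(z)$, and let $L\ge\operatorname{rank}E$. Then the space

$$W(P)=\{(w_0,\dots,w_L):\ w_k\in\mathbb C^q,\ \ Ew_{k+1}=Fw_k\text{ for }0\le k<L\}$$

has dimension $\delta(P):=\deg g(P)+q-\mu(P)$.

*Proof.* We use induction on $q$. For $q=0$ both numbers vanish, the empty minor being $1$. Let $q\ge1$. Constant changes of basis in $\mathbb C^q$ and $\mathbb C^r$ preserve $\dim W(P)$. They also preserve the linear span of the maximal minors, and hence $\delta(P)$.

*(First case): $Ev$ and $Fv$ are linearly dependent for some $v\ne0$.* Write $Ev=\alpha u$ and $Fv=\beta u$ with $u\ne0$. Since $P$ has full column rank, $(\alpha,\beta)\ne(0,0)$. In bases that start with $v$ and $u$,

$$P(z)=\begin{bmatrix}\alpha z-\beta&*\\0&P'(z)\end{bmatrix},\qquad P'(z)=zE'-F'.$$

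The nonzero maximal minors of $P$ are those of $P'$ multiplied by $\alpha z-\beta$. Thus $P'$ has full column rank, and the induction hypothesis applies to it because $\operatorname{rank}E'\le\operatorname{rank}E\le L$. The factor $\alpha z-\beta$ raises $\deg g$ and $\mu$ by the same amount, so $\delta(P)=\delta(P')+1$.

Split $w_k=(\xi_k,w'_k)$ with $\xi_k$ scalar. The lower rows of $Ew_{k+1}=Fw_k$ say that $w'\in W(P')$. The first row reads

$$\alpha\xi_{k+1}-\beta\xi_k=h_k,\qquad 0\le k<L,$$

where $h_k$ depends linearly on $w'$. If $\alpha\neq0$, then $\xi_0$ is free and determines the other $\xi_k$. If $\alpha=0$, then $\xi_0,\dots,\xi_{L-1}$ are determined and $\xi_L$ is free. Either way,

$$\dim W(P)=\dim W(P')+1=\delta(P')+1=\delta(P).$$

*(Second case): $Ev$ and $Fv$ are linearly independent for every $v\ne0$.* Then $E$ is injective, so $\mu(P)=q\le L$. Also $\lambda E-F$ is injective for every $\lambda\in\mathbb C$, so $g(P)=1$. Hence $\delta(P)=0$, and we must show that $W(P)=\{0\}$.

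Let $w\in W(P)$. Since $L+1>q$, some $w_k$ lies in $V=\operatorname{span}(w_0,\dots,w_{k-1})$, where the empty span is $\{0\}$. Then

$$FV=\operatorname{span}(Ew_1,\dots,Ew_k)\subseteq EV,$$

so $F|_V=ES$ for a linear map $S:V\to V$. An eigenvector $v$ of $S$ would satisfy $Fv=\lambda Ev$, which is excluded. Therefore $V=\{0\}$ and $w_0=0$. Injectivity of $E$ now gives $w_1=\dots=w_L=0$. $\square$

**Proposition III.2.** For every left-invertible system of order $n$ and every $L\ge n$, we have $\dim\mathcal N([\mathcal O_L\ \mathcal T_L])=\zeta$.

*Proof.* Apply Lemma III.1 to (2), for which $q=n+m$ and $\operatorname{rank}E=n$. With $w_k=(x_k,f_k)$, the equations of $W(P)$ are

$$x_{k+1}=Ax_k+Bf_k,\qquad 0=Cx_k+Df_k,\qquad 0\le k<L.$$

A solution amounts to a null vector $(x_0,f_0,\dots,f_{L-1})$ of $[\mathcal O_L\ \mathcal T_L]$ together with an arbitrary $f_L\in\mathbb C^m$. The nullity, which is the same over $\mathbb R$ and $\mathbb C$, is therefore $\delta(P)-m$. By Lemma II.1, this equals $\zeta$. $\square$

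### B. Intersection of two dictionaries

Let $\zeta^i$ count the zeros of the subsystem from input $i$ to all outputs, and let $\zeta^{\{i,j\}}$ count those from inputs $i,j$ to all outputs. Let $\zeta^{i,\Omega_j}$ count those from input $i$ to the outputs in $\Omega_j=\{1,\dots,n_y\}\setminus\{j\}$.

**Theorem III.3** ([1], with the second case corrected). Under Assumptions II.1 and II.2, for every $L\ge n$,

$$d^{c,c'}_\cap=\begin{cases}
\zeta^{\{i,j\}}-\zeta^i-\zeta^j&\text{if } c=\mathrm a_i,\ c'=\mathrm a_j,\ i\ne j,\\
\zeta^{i,\Omega_j}-\zeta^i&\text{if } c=\mathrm a_i,\ c'=\mathrm s_j,\\
0&\text{if } c=\mathrm s_i,\ c'=\mathrm s_j,\ i\ne j,\ n_y>2,\\
n&\text{if } c=\mathrm s_i,\ c'=\mathrm s_j,\ i\ne j,\ n_y=2.
\end{cases}$$

*Proof.* For $J\subseteq\{c,c'\}$, let $\mathcal T^J_L$ consist of the signatures of the channels in $J$ placed side by side. Put $\nu(J)=\dim\mathcal N([\mathcal O_L\ \mathcal T^J_L])$. Since $\mathcal N(\mathcal K^y_L)=\mathcal R(\mathcal O_L)$,

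$$\operatorname{rank}(\mathcal K^y_L\mathcal T^J_L)=\operatorname{rank}[\mathcal O_L\ \mathcal T^J_L]-\operatorname{rank}\mathcal O_L=|J|L-\nu(J)+\nu(\emptyset).$$

The formula $\dim(X\cap Y)=\dim X+\dim Y-\dim(X+Y)$ then gives

$$d^{c,c'}_\cap=\nu(\{c,c'\})-\nu(\{c\})-\nu(\{c'\})+\nu(\emptyset).\tag{3}$$

Now $\nu(J)$ is the dimension of the space of initial states and faults in $J$ that make all outputs vanish for $L$ steps. A fault in sensor $j$ is added to output $j$ and appears nowhere else. Requiring that output to vanish determines the fault uniquely and constrains nothing else. We may therefore delete every sensor in $J$, together with its output, without changing $\nu(J)$.

If $J$ contains no actuator, only the initial state is left. Then $\nu(J)=0$ if some output remains, by Assumption II.2 and $L\ge n$. If no output remains, $\nu(J)=n$. This happens only when $J$ consists of two sensors and $n_y=2$.

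If $J$ contains an actuator, the remaining system is left invertible by Assumption II.1. This is immediate when no output is deleted. For $J=\{\mathrm a_i,\mathrm s_j\}$, the transfer column of $\mathrm a_i$ is independent of $e_j$, so it has a nonzero entry outside row $j$. Proposition III.2 thus yields

$$\nu(\{\mathrm a_i\})=\zeta^i,\qquad \nu(\{\mathrm a_i,\mathrm a_j\})=\zeta^{\{i,j\}},\qquad \nu(\{\mathrm a_i,\mathrm s_j\})=\zeta^{i,\Omega_j}.$$

Substitution into (3) gives all four cases. $\square$

**Remark III.1.** The second case is printed in [1] as $\zeta^{i,\Omega_j}$. By Theorem III.3, that value is correct if and only if $\zeta^i=0$. The proof in [1] takes $\nu(\{\mathrm a_i,\mathrm s_j\})$ to be $\zeta^i+\zeta^{i,\Omega_j}$, which counts twice the zeros common to all outputs. That proof treats every zero counted by $\zeta^{i,\Omega_j}$ as one that output $j$ does not share. If the symbol in [1] is reinterpreted as the number of zeros *gained* by deleting output $j$, the two statements coincide.

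**Remark III.2.** A square left-invertible system has $\deg g(P)=\mu(P)$, and hence $\zeta=n$. For $n_y=2$, the first two cases therefore equal $n-\zeta^i-\zeta^j$ and $n-\zeta^i$. The remark in [1] that both equal $n$ needs these corrections.

**Remark III.3.** Neither Proposition III.2 nor (3) uses observability or controllability. Under Assumption II.1 and $L\ge n$ alone, (3) holds with $\nu(\emptyset)=\dim\mathcal N(\mathcal O_L)$ and, for nonempty $J$, with $\nu(J)$ equal to the number of zeros of the system from the channels in $J$ to all outputs.

## IV. EXAMPLES

Both scenarios have $n=1$, $A=0$, $C=[1\ \ 1]^\top$ and $L\ge1$, and compare $\mathrm a_1$ with $\mathrm s_2$. In each, the plant is minimal and Assumptions II.1 and II.2 hold.

**Scenario 1 (the correction is necessary).** Let $B_u=1$ and $D_u=[\gamma\ \ \gamma]^\top$ with $\gamma\in\mathbb R$. Both outputs have the transfer function $\gamma+1/z$. It has one zero, located at $-1/\gamma$ if $\gamma\ne0$ and at infinity if $\gamma=0$. Hence $\zeta^{1,\{1\}}=\zeta^1=1$, and the formula printed in [1] predicts an intersection of dimension $1$.

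We compute the intersection directly. If $\mathcal D^{\mathrm a_1}_L\mathbf f=\mathcal D^{\mathrm s_2}_L\mathbf f'$, then

$$\mathcal T^{\mathrm s_2}_L\mathbf f'=\mathcal O_Lx+\mathcal T^{\mathrm a_1}_L\mathbf f$$

for some $x$. On the right, the two output sequences are equal. On the left, they are $0$ and $\mathbf f'$. So $\mathbf f'=0$ and $d_\cap^{\mathrm a_1,\mathrm s_2}=0$, as Theorem III.3 states.

**Scenario 2 (zeros must be read from the system matrix).** Let $B_u=[0\ \ 1]$ and $D_u=[e_1\ \ 0]$. Actuator $1$ has the same signature as sensor $1$, so $d_\cap^{\mathrm a_1,\mathrm s_2}=d_\cap^{\mathrm s_1,\mathrm s_2}=1$. Its transfer column is the constant $e_1$, so counting zeros of transfer matrices would give $0$. Definition II.1 gives $\zeta^{1,\{1\}}=1$ and $\zeta^1=0$, and hence the correct value.

The numerical example of [1] is unaffected by the correction. It has no infinite zeros, and the zero reported there is shared by only two of the three outputs, so $\zeta^1=0$.

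## V. CONCLUSIONS

For a left-invertible pair of fault channels and a horizon at least the system order, the dimension of the intersection of the dictionaries is an alternating sum of nullities. A single deflation argument identifies these nullities with numbers of zeros. When the state is observable from each output, deleting the faulty sensors gives the four cases of [1], with $\zeta^i$ subtracted in the actuator–sensor case.

## REFERENCES

[1] M. A. Sheikhi, G. de Albuquerque Gleizer, P. Mohajerin Esfahani, and T. Keviczky, "Data-driven fault isolation in linear time-invariant systems: A subspace classification approach," arXiv:2509.01347, 2025.

[2] S. Sanjeevini and D. S. Bernstein, "Counting zeros using observability and block Toeplitz matrices," *IEEE Trans. Autom. Control*, vol. 66, no. 3, pp. 1301–1305, 2021.

[3] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959, ch. XII.

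[4] D. L. Boley, "The algebraic structure of pencils and block Toeplitz matrices," *Linear Algebra Appl.*, vol. 279, 1998.

[5] E. N. Antoniou, A. I. G. Vardulakis, and N. P. Karampetakis, "A spectral characterization of the behavior of discrete time AR-representations over a finite time interval," *Kybernetika*, vol. 34, no. 5, pp. 555–564, 1998.

[6] C. B. Moler and G. W. Stewart, "An algorithm for generalized matrix eigenvalue problems," *SIAM J. Numer. Anal.*, vol. 10, no. 2, pp. 241–256, 1973.

[7] P. Van Dooren, "The computation of Kronecker's canonical form of a singular pencil," *Linear Algebra Appl.*, vol. 27, pp. 103–140, 1979.

[8] A. Emami-Naeini and P. Van Dooren, "Computation of zeros of linear multivariable systems," *Automatica*, vol. 18, no. 4, pp. 415–430, 1982.

[9] H. H. Rosenbrock, *State-Space and Multivariable Theory*. Nelson, 1970.

[10] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
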